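# Almost-Linear Time Approximation Algorithms for Capacitated and Universal Facility Location Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized constant-factor approximation algorithm for metric facility location with nonuniform hard capacities that runs in almost-linear time. The metric is the shortest-path metric of an undirected graph, and for an input of size $N$ with polynomially bounded integer data the running time is $N^{1+o(1)}$. No capacity is violated. The same result holds for the universal facility location problem, where each facility has an arbitrary nondecreasing cost as a function of its load. The approximation factor is a large absolute constant. The main tool is a set of cost shares for the transportation problem that predicts, up to constant factors, what can be saved by opening new facilities.

**Keywords:** approximation algorithms, facility location problem, hard capacities, minimum-cost flow, local search

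## 1 Introduction

In a metric facility location problem we assign clients to facilities. We pay for the facilities we use and for the distance from each client to its facility. The variants differ in how the cost of a facility depends on its load. In the uncapacitated problem (UFLP), facility $i$ costs $f_i$ at any positive load. With soft capacities, each payment of $f_i$ buys room for $u_i$ more clients. With hard capacities (CFLP), the facility can be bought only once. The *universal* problem [11, 15] allows any nondecreasing function of the load and contains all three.

The first two problems can be approximated about as fast as their input can be read. Thorup [20] gave a quasi-linear time algorithm for UFLP that works even in the *sparse graph model*, where the distances are given only as shortest paths in a graph. Mahdian, Ye, and Zhang [16] built on it to obtain quasi-linear time versions of their 1.52-approximation for UFLP and their 2-approximation for soft capacities. The approximability of UFLP is now known to be $1.463\ldots$, and Hajiaghayi, Mahdian, and Mirrokni [12] come within any fixed $\epsilon$ of this factor in quadratic time when the distances are explicit.

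The sparse graph model is defined in [16] for the universal problem, but the reductions used there do not cover hard capacities. Table 1 lists the main results for CFLP and the universal problem. The local search algorithms make one move per iteration, and look for it by solving a flow or knapsack problem for each facility. The LP-based algorithms use the ellipsoid method. We know of no earlier constant-factor algorithm for CFLP that runs in subquadratic time on sparse graphs.

| approx. factor | problem | reference | technique/running time |
|---|---|---|---|
| $8+\epsilon$ | CFLP, equal capacities | Korupolu et al. [14] | local search |
| $3+\epsilon$ | CFLP, equal capacities | Aggarwal et al. [1] | local search |
| $8.53+\epsilon$ | CFLP | Pál et al. [17] | local search |
| $7.88+\epsilon$ | universal | Mahdian and Pál [15] | local search |
| $5.83+\epsilon$ | CFLP | Zhang et al. [22] | local search |
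| $6.702+\epsilon$ | universal | Vygen [21] | local search |
| $5+\epsilon$ | CFLP, universal | Bansal et al. [4, 5] | local search |
| 288 | CFLP | An et al. [2] | LP rounding |
| 9.0927 | CFLP | Kao [13] | LP rounding |
| $O(1)$ | CFLP, universal | This paper | cost shares + simultaneous moves/$N^{1+o(1)}$ |

Table 1: Approximation algorithms for CFLP and the universal problem

In this paper we give a randomized constant-factor approximation algorithm for CFLP in the sparse graph model. It solves polylogarithmically many minimum-cost flow problems and otherwise runs in quasi-linear time. For polynomially bounded integer data, the total time is therefore $N^{1+o(1)}$. The result is about running time: our proof gives the factor $2\cdot10^8$, which we have not tried to optimize.

The main difficulty is to decide which facilities are worth opening. A new facility frees capacity at old ones, and this can set off long chains of reassignments. We cannot afford a flow computation for each candidate, and the two obvious estimates both fail.

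- *Current connection costs can be far too small.* On a path $v_0,\dots,v_n$ with unit edges, put a client at each of $v_0,\dots,v_{n-1}$ and a facility of capacity one at each of $v_1,\dots,v_n$. In one optimal assignment every client pays 1. Yet one unit of capacity at $v_0$ saves $n$.
- *Dual prices can be far too large.* Suppose $u+1$ clients sit at a facility of capacity $u$, and the next facility is at distance $\Delta$. Every client has dual price $\Delta$, but only $\Delta$ can be saved in total.

Instead we give each client a share, which is essentially its marginal cost in the successive shortest path algorithm. Removing any set of clients saves at least the sum of their shares. Our main lemma is an approximate converse in metric spaces: if the connection cost is far above the optimum, then a constant fraction of the shares can be collected by moving clients *directly* to nearby facilities of the optimal solution. The chains of reassignments can thus be ignored.

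To reduce the facility cost we use moves of the kind introduced by Pál, Tardos, and Wexler [17], together with their exchange argument. What is new here is a way to find and perform many such moves at once.

In the second part of the paper we extend the result to the universal problem with nondecreasing costs, by a bifactor reduction in the sense of [16]. When the distances are given explicitly, the resulting running time is optimal up to a subpolynomial factor.

Section 2 contains the definitions and the two known algorithms that we use. Section 3 presents and analyzes the algorithm for CFLP. It relies on a lemma about a packing problem, which is proved in Section 4. Section 5 treats the universal problem, and Section 6 concludes.

## 2 Preliminaries

**Definition 1** An instance of the *universal facility location problem* in the sparse graph model consists of:

- a connected undirected graph $G=(V,E)$ with nonnegative integer edge lengths and shortest-path distance $d$;
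- a set $\mathcal C$ of clients and a set $\mathcal F$ of facilities, each located at a vertex;
- for each facility $i$, a nondecreasing function $f_i:\{0,\dots,|\mathcal C|\}\to\mathbb Z_{\ge0}\cup\{\infty\}$ with $f_i(0)=0$, given by an evaluation oracle.

The goal is to find $\phi:\mathcal C\to\mathcal F$ minimizing $\sum_i f_i(|\phi^{-1}(i)|)+\sum_j d(j,\phi(j))$. We assume that the minimum, denoted $OPT$, is finite.

The clients at a vertex may be specified by their number, so the model includes splittable integer demands. An assignment is output as a list of triples (vertex, facility, number of clients).

Let $N=|V|+|E|+|\mathcal F|$. Let $W\ge N$ be an upper bound on the edge lengths, the number of clients, and all finite costs, and put $L=\lceil\log_2W\rceil+1$. The notation $\tilde O$ hides factors $L^{O(1)}$. Powers of two may have negative exponents. A function $\psi$ on $V$ is *$K$-Lipschitz* if $|\psi(v)-\psi(v')|\le K\,d(v,v')$ for all $v,v'$. We apply such functions to clients and facilities through their locations.

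**Definition 2** *CFLP* is the special case in which facility $i$ costs a constant $f_i$ at loads $1,\dots,u_i$ and costs $\infty$ at larger loads.

We may assume $1\le u_i\le|\mathcal C|$. A set $S\subseteq\mathcal F$ is *feasible* if its total capacity is at least $|\mathcal C|$. In that case $c(S)$ is the least connection cost of an assignment to $S$ that respects the capacities. We write $f(S)=\sum_{i\in S}f_i$ and $\mathrm{cost}(S)=f(S)+c(S)$. For the analysis we fix an optimal set $O$ with an optimal assignment $\phi^*$, and put $F^*=f(O)$ and $C^*=c(O)$.

A *transportation problem* has $\tilde O(N)$ sources and sinks, located at vertices of $G$. A source has an integer number of units and a prize per unit, and a sink has an integer capacity. We assign some of the units to sinks so as to maximize the sum of their prizes minus the distance they travel. All numbers are at most $W^{O(1)}$, and the prizes have a common denominator of that size. This is a minimum-cost flow problem on $G$ with two extra vertices, and an optimal flow can be turned into an assignment with dynamic trees [19].

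**Theorem A [8, 7].** *An integral solution of a transportation problem that is optimal among all fractional solutions can be computed in time $N^{1+o(1)}L^{O(1)}$.*

**Theorem B [9].** *Suppose we are given a radius $r$ and vertex weights that are zero or between $W^{-O(1)}$ and $W^{O(1)}$. In time $\tilde O(N)$ we can estimate, for every vertex, the total weight within distance $r$ of it. With probability at least $1-W^{-\gamma}$, for any desired constant $\gamma$, every estimate is between the true value and twice the true value.*

## 3 The capacitated facility location algorithm

### 3.1 The description of the algorithm

The algorithm starts with $S=\mathcal F$ and repeats the following round $L^{O(1)}$ times.

1. Compute an optimal assignment to $S$, and remove from $S$ the facilities that serve no client.
2. Run the *opening step* (Section 3.3) and the *closing step* (Section 3.4). Each of them proposes $L^{O(1)}$ feasible sets.
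3. Replace $S$ by the cheapest among $S$ and the proposed sets.

**Theorem 1** *With probability at least $1-1/W$, the algorithm returns a solution of CFLP of cost at most $K\cdot OPT$, where $K=2\cdot10^8$. It solves $L^{O(1)}$ transportation problems and uses $\tilde O(N)$ additional time, so its running time is $N^{1+o(1)}L^{O(1)}$.*

In the rest of this section, $S$ is the set after step 1. The *gain* of a step is $\mathrm{cost}(S)$ minus the least cost among $S$ and the sets that the step proposes. The theorem follows from the next two lemmas.

**Lemma 2** *The expected gain of the opening step is at least $(c(S)-84C^*-18432F^*)/L^{O(1)}$.*

**Lemma 3** *If $f(S)\ge3000\,c(S)+2\cdot10^6\,OPT$, then the expected gain of the closing step is at least $f(S)/L^{O(1)}$.*

Both steps use the following *packing problem*. Items and bins are located at vertices of $G$. An item $e$ has a size $w_e\ge1$ and a density $t_e$, both powers of two, and its value is $\mathrm{val}(e)=w_et_e$. A bin $b$ has an integer capacity $r_b\ge1$ and a cost $g_b\ge0$. Identical items are given with their multiplicity. There are $\tilde O(N)$ bins and kinds of items, and all nonzero numbers lie between $W^{-O(1)}$ and $W^{O(1)}$.

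A *packing* puts some of the items, unsplit, into bins without exceeding the capacities. Putting $e$ into $b$ earns $w_e(t_e-d(e,b))$. The *profit* of the packing is its total earnings minus the cost of the bins it uses.

Call a pair $(e,b)$ *admissible* if $w_e\le r_b$ and $d(e,b)\le t_e/2$. A *fractional packing* consists of numbers $x_{eb}\ge0$ on the admissible pairs with $\sum_bx_{eb}\le1$ and $\sum_ew_ex_{eb}\le r_b$. Its *value* is $\sum_{e,b}\mathrm{val}(e)x_{eb}$.

**Lemma 4** *There is a randomized algorithm that solves $L^{O(1)}$ transportation problems, uses $\tilde O(N)$ additional time, and returns a packing of nonnegative profit. If a set $Z$ of bins admits a fractional packing of value $\Lambda$, then the expected profit is at least $(\Lambda-1536\,g(Z))/L^{O(1)}$.*

We prove Lemma 4 in Section 4.

### 3.2 Cost shares

For $A\subseteq\mathcal C$, let $c_S(A)$ be the least cost of assigning the clients of $A$ to $S$. Call $A$ *optimal at price $t$* if it minimizes $c_S(A)-t|A|$. The following two facts are classical (see [18] for the first), and we include their short proofs.

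**Lemma 5** *(a) For all $A,B\subseteq\mathcal C$ we have $c_S(A\cup B)+c_S(A\cap B)\ge c_S(A)+c_S(B)$.*

*(b) If $A$ is optimal at price $t$ and $t'<t$, then some subset of $A$ is optimal at price $t'$.*

**Proof.** View facility $i$ as $u_i$ slots, so that assignments are matchings.

(a) Take optimal matchings $M$ for $A\cup B$ and $M'$ for $A\cap B$. Their union consists of alternating paths and cycles, where a common edge counts as a cycle. A client that is an endpoint of a path is covered by $M$ only. By parity, no path has two such endpoints.

In each component with an endpoint in $A\setminus B$, give the edges of $M$ to $A$ and those of $M'$ to $B$. In every other component do the opposite. This gives matchings for $A$ and $B$ with the same total cost as $M$ and $M'$.

(b) Let $M_A$ be an optimal matching for $A$. Choose a set $B$ optimal at price $t'$, and an optimal matching $M_B$ for it, so that $|M_A\triangle M_B|$ is smallest. Suppose $j\in B\setminus A$. Then $j$ is an endpoint of a path in $M_A\triangle M_B$.

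Exchange the edges of this path between the two matchings. Their total length is unchanged. Either both keep their size, or $M_A$ gains one edge and $M_B$ loses one. So the sum of the two objectives does not increase, and both new matchings are optimal. The new $M_B$ is closer to the original $M_A$, a contradiction. ■

Choose an integer $h=O(L)$ with $h\ge0$ and $2^h>c(S)$. Then $D_h=\mathcal C$ is optimal at price $2^h$. For $k=h-1,\dots,-1$, compute a set $D_k$ that minimizes $c_S(A)-2^k|A|$ over the subsets $A$ of $D_{k+1}$. This is a transportation problem, and by Lemma 5(b) the set $D_k$ is optimal at price $2^k$.

Distances are integers. So at every positive price below 1, the optimal sets are the largest sets that can be served at cost zero. We may therefore put $D_k=D_{-1}$ for all $k<-1$.

The *share* of client $j$ is $p_j=2^k$ if $j\in D_{k+1}\setminus D_k$, and $p_j=0$ if $j\in D_{-1}$. Thus $j\notin D_k$ if and only if $p_j\ge2^k$.

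**Lemma 6** *We have $c(S)\le2p(\mathcal C)$. Moreover, $c_S(\mathcal C\setminus J)\le c(S)-p(J)$ for every $J\subseteq\mathcal C$.*

**Proof.** The optimality of $D_{k+1}$ gives $c_S(D_{k+1})-c_S(D_k)\le2^{k+1}|D_{k+1}\setminus D_k|$. Summing over $k$ and using $c_S(D_{-1})=0$ proves the first claim.

For the second, remove the sets $J_k=J\cap(D_{k+1}\setminus D_k)$ in order of decreasing $k$. Just before $J_k$ is removed, the current set $A$ contains $D_{k+1}$. Apply Lemma 5(a) to $A\setminus J_k$ and $D_k\cup J_k$, and then use the optimality of $D_k$:
$$c_S(A)-c_S(A\setminus J_k)\ \ge\ c_S(D_k\cup J_k)-c_S(D_k)\ \ge\ 2^k|J_k|.$$
Finally, removing the clients of share zero does not increase the cost. ■

The next lemma is the heart of the paper. When $\omega$ is the distance to $O\setminus S$, it says that the clients far from $O\setminus S$, relative to their shares, hold shares of only $O(C^*)$ in total. The point is that $C^*$ is charged a constant number of times, and not once for each price $2^k$.

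**Lemma 7** *For every 1-Lipschitz function $\omega:V\to[0,\infty)$,*
$$\sum_{j\in\mathcal C}\min\{p_j,\ \omega(j)/3\}\ \le\ 7C^*+2\sum_{o\in O\setminus S}u_o\,\omega(o).$$

**Proof.** For a function $\psi$ on $V$, write $\langle\psi\rangle=\sum_{j\in\mathcal C}\psi(j)-\sum_{i\in S}u_i\psi(i)$. We will construct a 7-Lipschitz function $\psi$ with $0\le\psi\le2\omega$ and
$$\langle\psi\rangle\ \ge\ \sum_j\min\{p_j,\omega(j)/3\}.\tag{1}$$
This suffices, because
$$\sum_j\psi(j)\le7C^*+\sum_j\psi(\phi^*(j))\le7C^*+\sum_{i\in S}u_i\psi(i)+2\sum_{o\in O\setminus S}u_o\,\omega(o).$$

*Potentials.* Fix an integer $k\le h$ and an optimal assignment $\phi_k$ of $D_k$. It is optimal for the linear program in which a client may pay $2^k$ instead of being served. Take an optimal dual solution, so that $\beta_i\ge0$, $\alpha_j\le2^k$ and $\alpha_j\le\beta_i+d(j,i)$. Put
$$\pi_k(v)=\min\Big\{2^k,\ \min_{i\in S}\big(\beta_i+d(v,i)\big)\Big\}.$$
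This function is 1-Lipschitz and has values in $[0,2^k]$. It satisfies $\pi_k(j)\ge\alpha_j$ and $\pi_k(i)\le\beta_i$. Complementary slackness now gives:

- $\pi_k(j)=2^k$ for $j\notin D_k$;
- $\pi_k(j)=\pi_k(\phi_k(j))+d(j,\phi_k(j))$ for $j\in D_k$;
- $\pi_k(i)=0$ for each $i\in S$ that $\phi_k$ does not fill.

Let $\bar\pi_k=\sup_{l\le k}\pi_l$. It is also 1-Lipschitz with values in $[0,2^k]$.

*The construction.* For $z\ge0$ and $v\in V$ define
$$\theta_k(z,v)=\max\Big\{2^{k+1}-z,\ \min\{\bar\pi_{k-1}(v),\ z-2^{k+1}\}\Big\},$$
$$\Psi_k(z,v)=\max\{\pi_k(v)-\theta_k(z,v),\,0\}.$$
We have $\theta_k\ge0$, so $0\le\Psi_k\le\pi_k$. Since $\bar\pi_{k-1}\le2^{k-1}$, the definition gives
$$\Psi_k(z,v)=0\quad\text{if }z\le2^k,\tag{2}$$
$$\Psi_k(z,v)=\bar\pi_k(v)-\bar\pi_{k-1}(v)\quad\text{if }z\ge\tfrac52\,2^k,\tag{3}$$
$$\theta_k(z,v)\le2^{k-1}\quad\text{if }z\ge\tfrac32\,2^k.\tag{4}$$
Let $\Psi=\sum_{k\le h}\Psi_k$, which converges because $\Psi_k\le2^k$. Put $\psi_k(v)=\Psi_k(\omega(v),v)$ and $\psi(v)=\Psi(\omega(v),v)$.

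*The Lipschitz bound.* Fix $z>0$. By (2), the terms with $2^k\ge z$ vanish. By (3), the terms with $\frac52 2^k\le z$ telescope to one of the functions $\bar\pi_k$. At most two terms remain, and each is 2-Lipschitz in $v$. So $\Psi(z,\cdot)$ is 5-Lipschitz. Also $\Psi(0,\cdot)=0$.

Now fix $v$. Each $\Psi_k(\cdot,v)$ is 1-Lipschitz in $z$ and changes only in the interval $(2^k,\frac52 2^k)$. No point lies in more than two of these intervals, so $\Psi(\cdot,v)$ is 2-Lipschitz in $z$. It follows that $\psi$ is 7-Lipschitz and $\psi\le2\omega$.

*Proof of (1).* The function $v\mapsto\theta_k(\omega(v),v)$ is built from 1-Lipschitz functions by maxima and minima, so it is 1-Lipschitz. For $j\in D_k$, the potential $\pi_k$ rises by exactly the distance from $\phi_k(j)$ to $j$. Hence $\psi_k(j)\ge\psi_k(\phi_k(j))$. Also, $\psi_k$ vanishes at the facilities that $\phi_k$ does not fill. Using (4), we obtain
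$$\langle\psi_k\rangle\ \ge\ \sum_{j\notin D_k}\psi_k(j)\ \ge\ 2^{k-1}\,\Big|\big\{j:\ 2^k\le\min\{p_j,\tfrac23\omega(j)\}\big\}\Big|.$$

Sum this over $k$. A client $j$ with $\min\{p_j,\frac23\omega(j)\}>0$ contributes the largest power of two that does not exceed this minimum. Since $p_j$ is itself a power of two, the contribution is at least $\min\{p_j,\omega(j)/3\}$. ■

### 3.3 The opening step

Compute the shares and form the following packing instance. Each client $j$ with $p_j>0$ is an item of size 1 and density $p_j$. Each facility $i\notin S$ is a bin of capacity $u_i$ and cost $f_i$. There are $O(NL)$ kinds of items. Apply Lemma 4, and propose $S$ together with the bins used.

**Proof of Lemma 2.** Let $J$ be the set of packed clients. By Lemma 6, the other clients can be served by $S$ at cost at most $c(S)-p(J)$. So the gain is at least the profit of the packing.

Let $Z=O\setminus S$. If $Z$ is empty, then $c(S)\le C^*$ and there is nothing to prove. Otherwise let $\Lambda$ be the largest value of a fractional packing into $Z$. By LP duality there are numbers $a_j,\tau_o\ge0$ with
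$$\Lambda=\sum_ja_j+\sum_{o\in Z}u_o\tau_o,\qquad a_j+\tau_o\ge p_j\ \text{ whenever }d(j,o)\le p_j/2.$$

Put $\omega(v)=\min_{o\in Z}(\tau_o/2+d(v,o))$. For every client $j$ and every $o\in Z$, either $d(j,o)>p_j/2$ or $\tau_o\ge p_j-a_j$. Hence $\omega(j)\ge(p_j-a_j)/2$. Also $\omega(o)\le\tau_o/2$. Lemma 7 gives
$$\frac16\sum_j(p_j-a_j)\le7C^*+\sum_{o\in Z}u_o\tau_o,$$
so $p(\mathcal C)\le42C^*+6\Lambda$. By Lemma 6, $\Lambda\ge(c(S)-84C^*)/12$. The claim follows from Lemma 4, since $f(Z)\le F^*$ and $12\cdot1536=18432$. ■

### 3.4 The closing step

Let $\ell_i$ be the current load of facility $i$, so that $\ell_i>0$ exactly when $i\in S$. A *bin* is now a facility $b$ with positive *room* $r_b=u_b-\ell_b$. Its cost $g_b$ is 0 if $b\in S$ and $f_b$ otherwise.

A *plan* for $s\in S$ sends $z_b\le r_b$ clients to each bin $b\ne s$, where the integers $z_b\ge0$ sum to $\ell_s$. The cost of the plan is $\sum_{b:z_b>0}(g_b+z_b\,d(s,b))$. By the triangle inequality, carrying out a plan and closing $s$ saves at least $f_s$ minus this cost.

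For $s\in S$ with $f_s>0$, let $\bar f_s$ be $f_s$ rounded down to a power of two, and let $\bar\ell_s$ be $\ell_s$ rounded up to a power of two. Put
$$t_s=\bar f_s/\bar\ell_s,\qquad \rho_s=t_s/18.$$
Color each facility of $S$ red with probability $1/2$, independently. A bin is *safe* if it is not red. The closing step consists of three procedures.

**Procedure 1.** Each red facility $s$ with $f_s>0$ is an item of size $\bar\ell_s$ and density $t_s$. Apply Lemma 4 to these items and the safe bins. Close the packed facilities and move their clients to their bins. The gain is at least the profit of the packing.

The other two procedures are run once for each of the $O(L^2)$ *classes*. A class $X$ consists of the facilities of $S$ with given values $\bar f$ and $\bar\ell$, and hence with common values $t$ and $\rho$. Note that $\rho\bar\ell=\bar f/18$.

A bin is *light* for the class if $r_b<\bar\ell$ and $g_b\le\rho r_b$. Suppose we collect light bins one at a time until their room reaches a target of at most $\bar\ell$. Then their room is less than $2\bar\ell$, and so their cost is at most $2\rho\bar\ell$.

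Let $P$ be a random subset of $X$ that contains each member with probability $1/1280$, independently of everything else.

**Procedure 2.** Attach each safe light bin within distance $3\rho$ of $P$ to a nearest member of $P$. For each $y\in P$, split the bins attached to $y$ into *bundles* with room in $[\bar\ell,2\bar\ell)$ and a leftover set with room less than $\bar\ell$.

Closing a red facility $s\in X$ and moving its clients to a bundle of $y$ saves at least
$$\bar f-2\rho\bar\ell-\bar\ell\,(d(s,y)+3\rho)=\bar\ell\,(t-5\rho-d(s,y)).\tag{5}$$
Find a matching between the red members of $X$ and the bundles that maximizes the sum of these quantities, and carry it out. Finding this matching is a transportation problem.

**Procedure 3.** For $y\in P$, let $H_y$ be the set of light bins other than $y$ within distance $\rho$ of $y$. Let $Y$ consist of those $y\in P$ that have no other member of $P$ within distance $2\rho$ and for which $H_y$ has room at least $2\ell_y/3$.

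For $y\in Y$, let $R_y>2\rho$ be the distance to the nearest other member of $Y$, or $\infty$ if there is none. Let $B_y$ be the set of bins other than $y$ at distance less than $R_y/2$ from $y$. The sets $B_y$ are disjoint, they contain no member of $Y$, and $H_y\subseteq B_y$.

1. *Find local plans.* A *local plan* for $y$ may use the bins of $B_y$ and, if $R_y<\infty$, a fictitious overflow bin of cost 0 and unlimited room at distance $3R_y$. Discard the bins that cost more than $2\rho\bar\ell$, and fill the others in increasing order of $d(y,b)+g_b/r_b$. Let $Y'$ be the set of $y\in Y$ for which this places all $\ell_y$ clients at cost at most $4\rho\bar\ell$.

2. *Find partners.* If $|Y|=1$, no partner is needed. Otherwise, for each $y_0\in Y$, list the members $y\in Y'$ whose nearest other member of $Y$ is $y_0$, in decreasing order of $R_y$. Split the list into consecutive pairs $(y,y')$. If a last element $y$ is left over, form the pair $(y,y_0)$. Every pair $(y,y')$ satisfies $d(y,y')\le2R_y$. There are at least $|Y'|/2$ pairs, and each facility is in at most two of them. Greedily select at least $|Y'|/6$ disjoint pairs.

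3. *Close.* For each selected pair $(y,y')$, carry out the local plan of $y$ and close $y$. Place the overflow in a minimal subset of $H_y\cup H_{y'}$ whose room, before the move, is at least $\ell_y$. If $Y=Y'=\{y\}$, simply carry out the local plan and close $y$.

The subset in step 3 exists, because $\ell_{y'}\ge\ell_y/2$ and so $\frac23(\ell_y+\ell_{y'})\ge\ell_y$. It can hold the overflow even if the local plan also uses some of its bins, since only $\ell_y$ clients move. Its cost is at most $2\rho\bar\ell$, and its bins are within distance $2R_y+\rho\le3R_y$ of $y$.

A pair uses only bins in $B_y\cup B_{y'}$, so different pairs do not interfere. Each closed facility saves at least $\bar f-6\rho\bar\ell=\frac23\bar f$. The gain of Procedure 3 is therefore at least $\bar f\,|Y'|/9$.

All the sets and distances needed in Procedures 2 and 3 come from a constant number of runs of Dijkstra's algorithm that record the two nearest sources of each vertex. Apart from the one transportation problem, a class takes time $\tilde O(N)$.

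### 3.5 Analyzing the closing step

The following lemma is the exchange argument of Pál, Tardos, and Wexler [17], in the form that we need.

**Lemma 8** *There are integers $x(s,b)\ge0$, for $s\in S\setminus O$ and bins $b\in O$, and numbers $\kappa_s\ge0$, with the following properties.*

*(a) $\sum_bx(s,b)=\ell_s$, $\ \sum_sx(s,b)\le r_b$, and $\sum_{s,b}x(s,b)\,d(s,b)\le c(S)+C^*$.*

*(b) $\sum_s\kappa_s\le2(c(S)+C^*)+3F^*$.*

*(c) Each $s\in S\setminus O$ has a plan of cost at most $\kappa_s$, provided that we omit the cost $g_b$ of a bin with $x(s,b)>\ell_s/2$, if there is one.*

**Proof.** For each client, draw an arc from its current facility to its facility under $\phi^*$. The arcs have total length at most $c(S)+C^*$. Decompose them into cycles and into paths from facilities of excess out-degree to facilities of excess in-degree. Exactly $\ell_s$ paths start at each $s\in S\setminus O$. Every path ends at a bin $b\in O$, and at most $r_b$ paths end at $b$. So (a) can be satisfied.

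Choose $x$ to be a basic solution of least total length subject to the first two conditions of (a). Then $x$ is integral and its support is a forest. Root each tree at a bin. Let $\delta_s=\sum_bx(s,b)\,d(s,b)$, and let $\gamma_s$ be the total cost of the children of $s$. Note that $\sum_s\gamma_s\le F^*$.

If $s$ sends more than $\ell_s/2$ to its parent, use the plan $x(s,\cdot)$ and put $\kappa_s=\delta_s+\gamma_s$.

Now fix a bin $a$, and let $s_1,s_2,\dots$ be its remaining children in decreasing order of $x(s_i,a)$. For $s_1$, use the plan $x(s_1,\cdot)$ and put $\kappa_{s_1}=\delta_{s_1}+\gamma_{s_1}+g_a$. For $i\ge2$ we have
$$x(s_i,a)\le x(s_{i-1},a)\le\ell_{s_{i-1}}-x(s_{i-1},a).$$
So the clients that $s_i$ sends to $a$ can continue through $s_{i-1}$ to the children of $s_{i-1}$, with at most $x(s_{i-1},b)$ of them going to each child $b$. This plan costs at most $\kappa_{s_i}=\delta_{s_i}+\gamma_{s_i}+\delta_{s_{i-1}}+\gamma_{s_{i-1}}$.

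In $\sum_s\kappa_s$, each $\delta_s$ and $\gamma_s$ is counted at most twice, and each term $g_a$ at most once. This proves (b). ■

**Proof of Lemma 3.** For $s\in S\setminus O$, let $\sigma_s=\sum_bx(s,b)\,(d(s,b)+g_b/r_b)$. By Lemma 8,
$$\sum_s(\sigma_s+\kappa_s)\le3c(S)+4\,OPT.$$
Call $s\in S\setminus O$ *good* if $f_s>0$ and
$$\sigma_s+\kappa_s\le\rho_s\bar\ell_s/12=\bar f_s/216.$$
Every other $s\in S\setminus O$ has $f_s\le432(\sigma_s+\kappa_s)$. So the good facilities have total cost at least
$$f(S)-F^*-432\,(3c(S)+4\,OPT)\ \ge\ f(S)/2.$$

Call a bin $b$ *cheap* for $s$ if $d(s,b)+g_b/r_b\le\rho_s$. Under $x$, a good facility $s$ sends at most $\sigma_s/\rho_s\le\bar\ell_s/12\le\ell_s/6$ clients to bins that are not cheap. Hence it is of at least one of two types.

- *Type 1:* it sends at least $\ell_s/6$ clients to cheap bins with $r_b\ge\bar\ell_s$.
- *Type 2:* it sends at least $2\ell_s/3$ clients to cheap bins with $r_b<\bar\ell_s$. These bins are light for the class of $s$ and lie within distance $\rho_s$ of $s$.

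One of the two types has total cost at least $f(S)/4$.

*Case 1: type 1 has total cost at least $f(S)/4$.* For each $s$ of type 1, pack a fraction $x(s,b)/\bar\ell_s$ of $s$ into each cheap bin $b$ with $r_b\ge\bar\ell_s$. These pairs are admissible, and $s$ contributes a value of at least $t_s\ell_s/6\ge f_s/24$.

In each pair we have $s\ne b$, so with probability at least $1/4$ the facility $s$ is red and the bin $b$ is safe. The instance of Procedure 1 therefore has a fractional packing of expected value at least $f(S)/384$, into bins of total cost at most $F^*$. By Lemma 4, the expected gain is at least $(f(S)/384-1536F^*)/L^{O(1)}$. Since $f(S)\ge2\cdot10^6F^*$, this is at least $f(S)/L^{O(1)}$.

Suppose now that type 2 has total cost at least $f(S)/4$. Then its rounded costs $\bar f_s$ sum to at least $f(S)/8$. The classes in which less than a $1/16$ fraction of the members have type 2 contribute at most $f(S)/16$ to this sum. So there is a class $X$ with $\bar f|X|\ge f(S)/O(L^2)$ in which at least $|X|/16$ members have type 2. It is enough to show an expected gain of $\Omega(\bar f|X|)$ for this class.

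Call $s\in X$ *crowded* if at least 1280 members of $X$ lie within distance $2\rho$ of it.

*Case 2: at least $|X|/32$ members of type 2 are crowded.* Each such $s$ sends at least $\bar\ell/3$ clients to light bins within distance $\rho$. Consider one of these bins $b$. With probability at least $\frac14(1-1/e)>0.15$, the facility $s$ is red, the bin $b$ is safe, and $P$ has a member within distance $2\rho$ of $s$. In that event $b$ is attached to some $y\in P$ with $d(s,y)\le4\rho$.

The expected number of clients sent along such pairs $(s,b)$ is at least $\bar\ell|X|/640$. The leftover sets receive at most $\bar\ell|P|$ of them, and the expectation of $\bar\ell|P|$ is $\bar\ell|X|/1280$. The rest go to bundles.

A facility sends at most $\bar\ell$ clients, and a bundle receives fewer than $2\bar\ell$. Dividing by $2\bar\ell$ thus gives a fractional matching between red members of $X$ and bundles, of expected size at least $|X|/2560$. On each of its edges, the quantity (5) is at least $\bar\ell(t-9\rho)=\bar f/2$. Hence Procedure 2 has expected gain at least $\bar f|X|/5120$.

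*Case 3: at least $|X|/32$ members of type 2 are not crowded.* Let $s$ be one of them. With probability at least $1/(1280e)$, it is the only member of $P$ within distance $2\rho$ of itself. Then $s\in Y$, by the definition of type 2. We claim that then also $s\in Y'$.

If some bin receives more than half of the clients of $s$ under $x$, then this bin is light, and so it costs at most $\rho\bar\ell$. Take the plan of Lemma 8(c), and redirect to the overflow bin all clients that it sends outside $B_s$. Those clients traveled at least $R_s/2$, so their distances grow by a factor of at most 6. We obtain a local plan of cost at most $6\kappa_s+\rho\bar\ell\le2\rho\bar\ell$.

This plan uses no discarded bin. Its linearized cost $\sum_bz_b(d(s,b)+g_b/r_b)$ is at most its cost. The greedy filling minimizes the linearized cost and leaves at most one bin partly filled. Its true cost therefore exceeds its linearized cost by at most $2\rho\bar\ell$, and is at most $4\rho\bar\ell$ in all. This proves the claim.

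The expected size of $Y'$ is thus $\Omega(|X|)$, and Procedure 3 has expected gain $\Omega(\bar f|X|)$. ■

### 3.6 Running time

**Proof of Theorem 1.** Suppose that $\mathrm{cost}(S)>K\cdot OPT$. We show that the round decreases the cost by at least $\delta\cdot\mathrm{cost}(S)$ in expectation, where $\delta=1/L^{O(1)}$.

If $f(S)\ge3000\,c(S)+2\cdot10^6\,OPT$, this follows from Lemma 3. Otherwise $c(S)\ge40000\,OPT$, since a smaller connection cost would give $\mathrm{cost}(S)\le K\cdot OPT$. Then $f(S)\le3050\,c(S)$, and the claim follows from Lemma 2.

Let $\Phi_r$ be the cost after step 1 of round $r$ if this cost exceeds $K\cdot OPT$, and 0 otherwise. The cost never increases, so $\mathbb E[\Phi_{r+1}]\le(1-\delta)\,\mathbb E[\Phi_r]$. We have $\Phi_1\le W^{O(1)}$, so $\mathbb E[\Phi_r]\le1/W$ after $O(L/\delta)$ rounds. As $\Phi_r$ is a nonnegative integer, it is then zero with probability at least $1-1/W$.

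Each round, including the evaluation of the proposed sets, solves $L^{O(1)}$ transportation problems and uses $\tilde O(N)$ additional time. Theorem A completes the proof. ■

## 4 The packing problem

In this section we prove Lemma 4. There may be quadratically many admissible pairs, so we access them only through Theorem B. To keep the chosen bins from competing for the same items, we sample them at a rate that doubles from step to step. This device comes from parallel and local algorithms for set cover (see [6, 10]).

**Proof of Lemma 4.** Initially all items are *active* and all bins are *unfinished*. For a bin $b$ and a density $\theta$, let $\Gamma(b,\theta)$ be the set of currently active items that are admissible for $b$ and have density at least $\theta$.

There are $O(L^2)$ combinations of a size $w$ and a density $t$. For each of them, Theorem B with radius $t/2$ estimates the number of such active items near every bin. Adding up these numbers with the appropriate weights gives estimates $\hat w(b,\theta)$ and $\widehat{\mathrm{val}}(b,\theta)$ of the total size and value of $\Gamma(b,\theta)$.

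The algorithm runs $O(L^2)$ *phases* of the following form.

1. For each unfinished bin $b$, choose $\theta_b$ to maximize $\min\{1,r_b/\hat w(b,\theta)\}\cdot\widehat{\mathrm{val}}(b,\theta)$. Let $z_b$ be the maximum and let $\xi_b=\min\{1,r_b/\hat w(b,\theta_b)\}$. These numbers are fixed for the phase, while the set $\Gamma_b=\Gamma(b,\theta_b)$ shrinks as items become inactive. If $z_b\le384\,g_b$, then $b$ is finished and *rejected*. Otherwise $b$ is *live*.

2. Let $q$ run through the powers of two in increasing order, from the largest one that is at most the reciprocal of the number of bins up to $q=1$. For each $q$, perform the following *step*.

   (a) Compute new estimates. A bin stops being live if $\xi_b\,\widehat{\mathrm{val}}(b,\theta_b)<z_b/4$.

   (b) Construct a candidate packing, as described below.

   (c) For each active item $e$, estimate its *congestion* $\lambda_e=q\sum_{b\text{ live}:\,e\in\Gamma_b}\xi_b$. If the estimate exceeds $1/2$, make $e$ inactive.

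3. The bins that are still live are finished and *accepted*.

The congestions of the items of size $w$ and density $t$ are estimated by Theorem B, with weight $\xi_b$ on each live bin that has $r_b\ge w$ and $\theta_b\le t$. The output is the most profitable candidate, or the empty packing if that is better.

With probability at least $1/2$, all estimates are within the bounds of Theorem B. We fix such an outcome of the estimates. The random choices in (b) do not affect the rest of the algorithm.

Two facts hold at (b).

- Every live bin satisfies $\xi_b\,\mathrm{val}(\Gamma_b)\ge z_b/8\ge48\,g_b$, because of (a).
- Every active item satisfies $\lambda_e\le1$. In the first step of a phase, this follows from the choice of $q$. In later steps, it holds because the congestion was at most $1/2$ in the previous step and has at most doubled.

Define the *mass* of the step, measured at (b), as
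$$M=q\sum_{b\text{ live}}\xi_b\,\mathrm{val}(\Gamma_b)=\sum_{e\text{ active}}\lambda_e\,\mathrm{val}(e).$$

*All bins get finished.* At the start of a phase we have $z_b\le2\xi_b\,\mathrm{val}(\Gamma_b)$. A bin that is not finished in this phase has $z_b>0$, and at some point it has $\xi_b\,\mathrm{val}(\Gamma_b)<z_b/4$. So $\mathrm{val}(\Gamma(b,\theta_b))$ was positive and has dropped by more than half. There are $O(L)$ choices of $\theta_b$, and each can see such a drop $O(L)$ times. Hence $O(L^2)$ phases finish all bins, and there are $O(L^3)$ steps in all.

*Some step has large mass.* We first claim that, at the start of a phase, any fractional packing of active items into one unfinished bin $b$ has value at most $4z_b$. Write $w(\Gamma)$ for the total size of $\Gamma$. By the choice of $z_b$, every $\theta$ satisfies
$$\min\{1,\ r_b/w(\Gamma(b,\theta))\}\cdot\mathrm{val}(\Gamma(b,\theta))\le2z_b.\tag{6}$$
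If all the active items admissible for $b$ fit into $b$ together, the claim follows from (6). Otherwise let $\theta$ be the largest density with $w(\Gamma(b,\theta))>r_b$. The items of larger density fit together, so by (6) their value is at most $2z_b$. The other items contribute at most $\theta r_b$, which is at most $2z_b$ by (6) applied to $\theta$. This proves the claim.

Now consider the given fractional packing into $Z$. The items made inactive in a step have $\lambda_e>1/4$, so their value is at most $4M$. The items that stay active to the end contribute at most $4z_b$ to a bin $b$, where $z_b$ is taken from the phase that finished $b$. For a rejected bin, this is at most $1536\,g_b$. The bins accepted in a phase satisfy $\sum_bz_b\le8M$, where $M$ is the mass of the last step of the phase. Therefore
$$\Lambda\le36\sum_{\text{steps}}M+1536\,g(Z),$$
and some step has mass at least $(\Lambda-1536\,g(Z))/O(L^3)$.

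*The candidate of a step has expected profit at least $M/48$.* Let $T$ contain each live bin independently with probability $q$. For $b\in T$ and each size $w\le r_b$, let $\hat n_{bw}$ be the estimate, from the start of the phase, of the number of items of size $w$ in $\Gamma_b$. Give $b$ a quota of $\lceil\xi_b\hat n_{bw}\rceil$ items of size $w$. The sizes are powers of two, so the quotas of $b$ have total size at most $\xi_b\hat w(b,\theta_b)+2r_b\le3r_b$.

For each size, solve a transportation problem to find an assignment of items to $T$ that respects the quotas and has maximum earnings. Then split the items of each bin by next fit into at most six groups of size at most $r_b$, and keep the group that earns most. The result is the candidate. It is a valid packing whether or not the estimates are accurate.

To bound the earnings, consider the fractional assignment in which each $b\in T$ receives the fraction
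$$\xi_b\Big/\Big(1+\sum_{b'\in T\setminus\{b\}:\ e\in\Gamma_{b'}}\xi_{b'}\Big)$$
of each item $e\in\Gamma_b$. It respects the quotas. Since $\xi_b\le1$, the fractions of each item sum to at most 1.

Given that $b\in T$, Jensen's inequality shows that this fraction has expectation at least $\xi_b/(1+\lambda_e)\ge\xi_b/2$. An admissible pair earns at least half the value of its item. So the transportation problems earn at least $M/4$ in expectation, and the kept groups earn at least $M/24$.

The expected cost of $T$ is $q\sum_{b\text{ live}}g_b\le M/48$. Hence the expected profit of the candidate is at least $M/48$, which completes the proof. ■

## 5 The universal facility location problem

Following [16], a *$(\sigma_f,\sigma_c)$-reduction* maps each instance to a new instance with two properties. First, a solution with facility cost $F$ and connection cost $C$ yields a solution of the new instance with costs at most $\sigma_fF$ and $\sigma_cC$. Second, every solution of the new instance yields a solution of the original one that costs no more. The next lemma uses the standard device of rounding costs to powers of two.

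**Lemma 9** *There is a $(4,1)$-reduction from the universal problem of Definition 1 to CFLP. It keeps the graph and the clients, creates $O(L)$ facilities for each original one, and takes $\tilde O(N)$ time and oracle calls.*

**Proof.** Fix a facility $i$. Let $U_{-1}$ be the largest load at which it costs 0. For $0\le k\le L$, let $U_k$ be the largest load at which it costs at most $2^k$. These loads are found by binary search.

Replace $i$ by *pieces* at the same vertex. Piece $-1$ has cost 0 and capacity $U_{-1}$. Piece $k\ge0$ has cost $2^k$ and capacity $U_k-U_{k-1}$. Pieces of capacity zero are omitted.

Suppose that a solution gives $i$ the load $\ell$. If $f_i(\ell)=0$, piece $-1$ holds this load. Otherwise let $k\ge0$ be smallest with $f_i(\ell)\le2^k$. The pieces up to $k$ have total capacity $U_k\ge\ell$ and total cost less than $2^{k+1}\le4f_i(\ell)$.

Conversely, let $k$ be the highest piece of $i$ that is open in a solution of the new instance. The pieces of $i$ serve at most $U_k$ clients. So $i$ can serve these clients for at most the cost of piece $k$. ■

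Theorem 1 and Lemma 9 give our result for the universal problem.

**Theorem 10** *The universal facility location problem with nondecreasing costs and integer data bounded by $W$ has a randomized $4K$-approximation algorithm in the sparse graph model. It succeeds with probability at least $1-1/W$ and runs in time $N^{1+o(1)}\log^{O(1)}W$.*

Explicitly given metric connection costs form a complete bipartite graph in which every edge is a shortest path. This gives the following corollary.

**Corollary 11** *Suppose that the metric connection costs between $n_f$ facilities and $n_c$ clients are given explicitly, the facility costs are nondecreasing, and all finite data are polynomially bounded integers. Then a constant-factor approximation for the universal problem can be found with high probability in time $(n_fn_c)^{1+o(1)}$.*

Already for UFLP on $n$ points, every constant-factor approximation needs $\Omega(n^2)$ distance queries in the worst case [3, 12]. So the time in Corollary 11 is optimal up to a factor $n^{o(1)}$.

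## 6 Conclusion

We have shown that hard capacities, and more generally all nondecreasing facility costs, allow a randomized constant-factor approximation in almost-linear time. The main open question is how small the factor can be made within this time. Our constants can certainly be reduced. However, Lemma 7 loses a constant factor compared with an exact evaluation of each facility, so matching the factor $5+\epsilon$ of [4, 5] seems to need a further idea.

The transportation problems are the only reason that our running time is not quasi-linear. It would be interesting to know whether approximate flows suffice to define the shares, and whether the algorithm can be made deterministic.

## References

[1] A. Aggarwal, A. Louis, M. Bansal, N. Garg, N. Gupta, S. Gupta, and S. Jain. A 3-approximation algorithm for the facility location problem with uniform capacities. *Mathematical Programming*, 141, 2013.

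[2] H.-C. An, M. Singh, and O. Svensson. LP-based algorithms for capacitated facility location. *SIAM Journal on Computing*, 46, 2017.

[3] M. Bădoiu, A. Czumaj, P. Indyk, and C. Sohler. Facility location in sublinear time. In *Proceedings of ICALP*, 2005.

[4] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for capacitated facility location. In *Proceedings of ESA*, 2012.

[5] M. Bansal, N. Garg, and N. Gupta. A 5-approximation for universal facility location. In *Proceedings of FSTTCS*, 2018.

[6] B. Berger, J. Rompel, and P.W. Shor. Efficient NC algorithms for set cover with applications to learning and geometry. *Journal of Computer and System Sciences*, 49, 1994.

[7] J. van den Brand, L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva, and A. Sidford. A deterministic almost-linear time algorithm for minimum-cost flow. In *Proceedings of FOCS*, 2023.

[8] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In *Proceedings of FOCS*, 2022.

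[9] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *Journal of Computer and System Sciences*, 55, 1997.

[10] C. Grunau, S. Mitrović, R. Rubinfeld, and A. Vakilian. Improved local computation algorithm for set cover via sparsification. In *Proceedings of SODA*, 2020.

[11] M. Hajiaghayi, M. Mahdian, and V.S. Mirrokni. The facility location problem with general cost functions. *Networks*, 42, 2003.

[12] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[13] M.-J. Kao. On the integrality gap of MFN relaxation for the capacitated facility location problem. In *Proceedings of SODA*, 2023.

[14] M.R. Korupolu, C.G. Plaxton, and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *Journal of Algorithms*, 37, 2000.

[15] M. Mahdian and M. Pál. Universal facility location. In *Proceedings of ESA*, 2003.

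[16] M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM Journal on Computing*, 36, 2006.

[17] M. Pál, É. Tardos, and T. Wexler. Facility location with nonuniform hard capacities. In *Proceedings of FOCS*, 2001.

[18] L.S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9, 1962.

[19] D.D. Sleator and R.E. Tarjan. A data structure for dynamic trees. *Journal of Computer and System Sciences*, 26, 1983.

[20] M. Thorup. Quick and good facility location. In *Proceedings of SODA*, 2003.

[21] J. Vygen. From stars to comets: improved local search for universal facility location. *Operations Research Letters*, 35, 2007.

[22] J. Zhang, B. Chen, and Y. Ye. A multiexchange local search algorithm for the capacitated facility location problem. *Mathematics of Operations Research*, 30, 2005.
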